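\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}

\newcommand{\dfn}[1]{{\bf #1}}
\newcommand{\one}{\mathbf{1}}

\title[The Volterra limit of random triangular matrices]{A short proof of the Volterra limit for random lower triangular matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pascoe and Yadav showed that normalized random lower triangular matrices with iid entries converge to a multiple of the Volterra operator, almost surely on each fixed vector, provided that the means converge and the variances satisfy a summability condition. We deduce their theorem from one exact formula for the error, using Cauchy--Schwarz and monotone convergence. The same formula gives their WOT-like theorem. We close with examples showing that, along strictly increasing sequences of sizes, neither theorem holds under a weaker condition on the variances alone.
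\end{abstract}
\maketitle

\section{Introduction}

Large random matrices often have deterministic limits, the standard example being the semicircle law for Wigner matrices \cite{ms}. For triangular matrices with centered Gaussian entries above the diagonal, Dykema and Haagerup \cite{dh} identified the limits in $*$-distribution, which they called DT-operators. Pascoe and Yadav \cite{py} found that a nonzero mean produces a different limit at a larger scale, where the matrix acts by integration. The integration operator has since appeared in Hisakado's study of outliers of correlated Wigner matrices \cite{his}.

For each $n\geq 1$, let $X^n_{i,j}$, $1\leq j\leq i\leq n$, be iid real or complex random variables with mean $\mu_n$ and finite variance $\sigma_n^2$, and put
$$X_n=\frac1n
\begin{bmatrix}
X^n_{1,1} & 0 & \cdots & 0\\
X^n_{2,1} & X^n_{2,2} & \cdots & 0\\
\vdots & \vdots & \ddots & \vdots\\
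X^n_{n,1} & X^n_{n,2} & \cdots & X^n_{n,n}
\end{bmatrix}.$$
All the matrices live on one probability space, and matrices of different sizes may depend on each other in any way.

Write $I_i=(\frac{i-1}{n},\frac in]$, suppressing the dependence on $n$. The isometry $W_n:\mathbb{C}^n\to L^2[0,1]$ and the \dfn{Volterra operator} $V$ on $L^2[0,1]$ are given by
$$W_nz=\sqrt n\sum_{i=1}^n z_i\one_{I_i},\qquad Vu(x)=\int_0^x u(t)\,dt.$$
We abbreviate $V_n=W_nX_nW_n^*$. The following is the main theorem of \cite{py}.

\begin{thm}[SOT-like convergence]\label{sot}
Let $a_N\to\infty$ be positive integers with $\mu_{a_N}\to\mu$. Suppose that there are positive numbers $k(N)$ with
$$\frac{k(N)\sigma_{a_N}}{\sqrt{a_N}}\to0\qquad\text{and}\qquad\sum_N\frac1{k(N)^2}<\infty.$$
Then for each $u\in L^2[0,1]$ we have $\|V_{a_N}u-\mu Vu\|\to0$ almost surely.
\end{thm}

For example, when the means converge and the variances are bounded, one may take $a_N=2^N$ and $k(N)=N$. The companion result in \cite{py} tests against a second vector and allows larger variances.

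\begin{thm}[WOT-like convergence]\label{wot}
Let $a_N\to\infty$ be positive integers with $\mu_{a_N}\to\mu$. Suppose that there are positive numbers $k(N)$ with
$$\frac{k(N)\sigma_{a_N}}{a_N}\to0\qquad\text{and}\qquad\sum_N\frac1{k(N)^2}<\infty.$$
Then for each $u,v\in L^2[0,1]$ we have $\langle V_{a_N}u,v\rangle\to\mu\langle Vu,v\rangle$ almost surely.
\end{thm}

As in \cite{py}, the exceptional null set may depend on the vectors. The arXiv version of \cite{py}, whose numbering we follow, prints $\sigma_N$ in these hypotheses. Its proofs use that symbol for the standard deviation belonging to $X_{a_N}$, so we have written $\sigma_{a_N}$. With the standard deviation belonging to $X_N$, both statements would be false; see Section \ref{sharpsect}.

The only earlier proof of Theorem \ref{sot} that we know is the original one, which has two halves. The mean is handled by Riemann sums for continuous $u$, bounded convergence, and then a density argument with a uniform norm bound \cite[Lemma 2.1]{py}. The fluctuation is handled by a variance bound, Chebyshev's inequality and the Borel--Cantelli lemma \cite[Lemmas 2.2 and 2.3]{py}.

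Our observation is that there is no Riemann sum to approximate. For every $u\in L^2[0,1]$, the mean of $V_nu$ on $I_i$ is \emph{exactly} $\mu_nVu(i/n)$. What is left over is an integral over part of one cell. Its squared norm is $O(|\mu_n|^2/n^2)$, which is summable for bounded means, so it can be carried along with the variance. One inequality then replaces both halves, and no approximation of $u$ or tail estimate is needed.

The tools are standard. The variance term is computed as in \cite[Lemmas 2.2 and 3.1]{py}. Splitting an integrated mean square error into variance and squared bias is the usual method of nonparametric estimation \cite{tsy}, and summing second moments is a textbook route to almost sure convergence. Reading a matrix as an integral operator with a step kernel is familiar from graph limits \cite{lov}, and goes back at least to work of Widom and of Shampine; see \cite{bd} for its use with Volterra operators.

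Section \ref{sotsect} contains the whole proof of Theorem \ref{sot}, and Section \ref{wotsect} that of Theorem \ref{wot}. The last section, which neither proof uses, concerns sharpness.

\section{SOT-like convergence}\label{sotsect}

\begin{lemma}\label{main}
For every $n\geq1$ and $u\in L^2[0,1]$,
$$E\|V_nu-\mu_nVu\|^2\leq\Big(\frac{\sigma_n^2}{n}+\frac{|\mu_n|^2}{n^2}\Big)\|u\|^2.$$
\end{lemma}

\begin{proof}
Since $(W_n^*u)_j=\sqrt n\int_{I_j}u$, we have $V_nu(x)=\sum_{j\leq i}X^n_{i,j}\int_{I_j}u$ for $x\in I_i$. Hence, for $x\in I_i$,
\begin{equation}\label{error}
V_nu(x)-\mu_nVu(x)=\sum_{j\leq i}(X^n_{i,j}-\mu_n)\int_{I_j}u\;+\;\mu_n\int_x^{i/n}u.
\end{equation}
The terms of the sum are centered and independent, and the last term is not random. With $m_j=\int_{I_j}|u|$, this gives
$$E|V_nu(x)-\mu_nVu(x)|^2\leq\sigma_n^2\sum_{j=1}^n m_j^2+|\mu_n|^2m_i^2\qquad(x\in I_i).$$
The integral of the right side over $[0,1]$ is $(\sigma_n^2+|\mu_n|^2/n)\sum_j m_j^2$, and $\sum_jm_j^2\leq\|u\|^2/n$ by Cauchy--Schwarz on each $I_j$.
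\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sot}}]
Let $A$ be the set of values of $a_N$. The means $\mu_n$ are bounded on $A$, and $\sum_{n\in A}\sigma_n^2/n<\infty$ because $\sigma_{a_N}^2/a_N\leq1/k(N)^2$ for large $N$. By monotone convergence and Lemma \ref{main},
$$E\sum_{n\in A}\|V_nu-\mu_nVu\|^2\leq\|u\|^2\sum_{n\in A}\Big(\frac{\sigma_n^2}{n}+\frac{|\mu_n|^2}{n^2}\Big)<\infty.$$
So almost surely the series on the left converges, and its terms tend to $0$. Since $a_N\to\infty$ and $\mu_{a_N}Vu\to\mu Vu$, the theorem follows.
\end{proof}

\subsection{Remarks on SOT-like convergence}

\begin{enumerate}
\item The proof uses only that the $X^n_{i,j}$ have mean $\mu_n$ and variance at most $\sigma_n^2$, and that distinct entries in the same row are uncorrelated.
\item Let $T_n$ be the matrix $X_n$ obtained when every $X^n_{i,j}$ equals $1$. Lemma \ref{main} then says that
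$$\|W_nT_nW_n^*-V\|\leq 1/n.$$
Thus the strong convergence in \cite[Lemma 2.1]{py} holds in operator norm.
\end{enumerate}

\section{WOT-like convergence}\label{wotsect}

Pairing \eqref{error} with a second function gains a factor $1/n$ in the variance.

\begin{lemma}\label{weak}
For every $n\geq1$ and $u,v\in L^2[0,1]$,
$$E|\langle V_nu-\mu_nVu,v\rangle|^2\leq\frac{\sigma_n^2+|\mu_n|^2}{n^2}\,\|u\|^2\|v\|^2.$$
\end{lemma}

\begin{proof}
Put $m_j=\int_{I_j}|u|$ and $\ell_i=\int_{I_i}|v|$. By \eqref{error},
$$\langle V_nu-\mu_nVu,v\rangle=\sum_{1\leq j\leq i\leq n}(X^n_{i,j}-\mu_n)\Big(\int_{I_j}u\Big)\Big(\int_{I_i}\overline v\Big)+\beta,$$
where $\beta$ is not random and $|\beta|\leq|\mu_n|\sum_im_i\ell_i$. By independence and Cauchy--Schwarz, the second moment is at most
$$(\sigma_n^2+|\mu_n|^2)\sum_jm_j^2\sum_i\ell_i^2.$$
As before, $\sum_jm_j^2\leq\|u\|^2/n$ and $\sum_i\ell_i^2\leq\|v\|^2/n$.
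\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{wot}}]
Now $\sigma_{a_N}^2/a_N^2\leq1/k(N)^2$ for large $N$, so the bounds in Lemma \ref{weak} are summable over the set $A$ of values of $a_N$. Hence $\sum_{n\in A}|\langle V_nu-\mu_nVu,v\rangle|^2$ is almost surely finite. Its terms then tend to $0$, and $\mu_{a_N}\to\mu$ finishes the proof.
\end{proof}

\section{Sharpness of the variance conditions}\label{sharpsect}

In this section $a_N$ is strictly increasing. Put $c_N=\sigma_{a_N}^2/a_N^s$, where $s=1$ for Theorem \ref{sot} and $s=2$ for Theorem \ref{wot}. The numbers $k(N)$ exist if and only if $\sum_N c_N<\infty$. We have already used one direction. The other is the classical construction of a more slowly converging series: set
$$r_N=\sum_{M\geq N}(c_M+2^{-M}),\qquad \frac{1}{k(N)^2}=\sqrt{r_N}-\sqrt{r_{N+1}}.$$
Then $\sum_N 1/k(N)^2$ telescopes, and $k(N)^2c_N\leq\sqrt{r_N}+\sqrt{r_{N+1}}\to0$. So the next result shows that, whenever the numbers $k(N)$ do not exist, the conclusion fails for some matrices with the given variances.

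\begin{proposition}\label{sharp}
Let $a_N$ be strictly increasing positive integers, and let $s\in\{1,2\}$, $\mu\in\mathbb{C}$ and $\sigma_n\geq0$ be given, with $\sum_N\sigma_{a_N}^2/a_N^s=\infty$. There are independent matrices $X_n$, with $X^n_{i,j}$ iid of mean $\mu$ and variance $\sigma_n^2$, such that for $u=v=\one_{[0,1]}$ the convergence in Theorem \ref{sot} (if $s=1$) or in Theorem \ref{wot} (if $s=2$) fails almost surely.
\end{proposition}

\begin{proof}
Put $b_n=\max(n^{1+s/2},n\sigma_n)$ and $p_n=\sigma_n^2/b_n^2\leq1/n^2$. Take all the $X^n_{i,j}$ independent, equal to each of $\mu\pm b_n$ with probability $p_n/2$ and to $\mu$ otherwise. They have the required mean and variance.

Let $F_n$ be the event that exactly one of the $d=n(n+1)/2$ variables $X^n_{i,j}$ differs from $\mu$. Since $d\geq n^2/2$ and $d-1\leq3n^2/4$,
\begin{align*}
P(F_n)=dp_n(1-p_n)^{d-1}&\geq dp_n\big(1-(d-1)p_n\big)\\
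&\geq\frac{n^2p_n}{8}=\frac18\min\Big(\frac{\sigma_n^2}{n^s},1\Big).
\end{align*}
Thus $\sum_NP(F_{a_N})=\infty$. By the second Borel--Cantelli lemma, almost surely infinitely many $F_{a_N}$ occur.

On $F_n$, the sum in \eqref{error} equals $\pm b_n/n$ on one cell and vanishes on the others, while the last term has modulus at most $|\mu|/n$. Therefore
$$\|V_nu-\mu Vu\|\geq\frac{b_n}{n^{3/2}}-\frac{|\mu|}n,\qquad
|\langle V_nu-\mu Vu,v\rangle|\geq\frac{b_n}{n^2}-\frac{|\mu|}n.$$
The first bound is at least $1-|\mu|/n$ when $s=1$, and so is the second when $s=2$.
\end{proof}

Finally, take $a_N=2^N$, $\sigma_n=n$ and $k(N)=N$. Then $k(N)\sigma_N/\sqrt{a_N}\to0$, yet Proposition \ref{sharp} applies for both values of $s$. This is why the hypotheses must refer to $\sigma_{a_N}$.

\end{document}
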